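\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{ex}[cond]{Example}
\theoremstyle{plain}
\newtheorem{theo}[cond]{Theorem}
\newtheorem{prop}[cond]{Proposition}
\newtheorem{lem}[cond]{Lemma}
\newtheorem{cor}[cond]{Corollary}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\kulb}{\mathscr{K}}
\newcommand{\tv}{\mathscr{V}}
\newcommand{\pdiv}{\mathscr{D}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tilde{s}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

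\title{Sharp Rates of Strong Convergence of Peaks Over a Threshold\\ under Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a second-order von Mises condition, suitably rescaled excesses over a threshold approach the generalised Pareto distribution as fast in Hellinger distance as they do uniformly. We determine how much of this survives when that condition is replaced by a shape constraint on the tail of the density. Let the uniform error be asymptotically at most $\eps$, a regularly varying function tending to zero. If a power or the logarithm of the density has $m$th divided differences of one sign, the worst-case Hellinger rate is $\eps^{m/(m+1)}$, except for at most $m$ explicit tail indices, where it is $O(\eps)$. For mixtures of exponential or of centred normal densities with positive tail index, it is $\eps\ln(1/\eps)$. Outside the exceptional indices we find the best constants for the variational distance, the Hellinger distance and the Kullback--Leibler divergence. The lower bounds hold for every choice of location, scale and shape. We also show that the standard second-order condition does not give the Hellinger rate known under its von Mises version, even for a completely monotone density.
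\end{abstract}

\section{Introduction}

The peaks over threshold (POT) method treats the excesses of a random variable over a high level as draws from a generalised Pareto (GP) distribution. It rests on the weak limit theorem of \citet{BdH} and \citet{Pi}. Statements about a whole sample of excesses need more than weak convergence. Indeed, $k$ independent excesses can be replaced by $k$ independent GP variables, with vanishing variational error, exactly when the Hellinger distance for one excess is $o(k^{-1/2})$.

Rates in strong distances have been obtained from assumptions which prescribe a rate for the density or its derivative. \citet{FM} related the rate for extremes to the remainder in the von Mises conditions. A second-order von Mises condition, with rate function $A$, was used by \citet{dHR} for maxima and by \citet{RW} for the uniform convergence of excess distributions. Under the same condition, \citet{PR24} showed that the Hellinger and variational distances have the same order $|A|$ as the uniform distance when the tail index $\gamma$ is nonnegative. They also studied $\gamma<0$, and bounded the Kullback--Leibler divergence when $\gamma\neq0$ and the second-order parameter is negative. \citet[Proposition 2.3]{PR25} give the two-sided Hellinger bound for $\gamma>-1/2$. In contrast, the standard second-order condition involves no derivatives. It suffices for rates in Wasserstein distance \citep{BDV} and for the likelihood theory of \citet{DPR}, who point out that conditions on the density can be restrictive.

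It is natural to ask whether the result of \citet{PR24} extends to the standard condition once the density has a regular shape. At first order this is so, since a nonincreasing density in a domain of attraction satisfies the classical von Mises conditions \citep[Propositions 1.15--1.17]{Re}. We show that at second order it is false in general, and we compute the loss. If the uniform error is at most a regularly varying function $\eps\to0$, the worst-case Hellinger and variational rates are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Tail of the density & Worst-case rate & Exceptions, with rate $O(\eps)$\\
\midrule
monotone & $\eps^{1/2}$ & $\gamma=-1$\\
convex or concave & $\eps^{2/3}$ & $\gamma\in\{-1,-1/2\}$\\
log-convex or log-concave & $\eps^{2/3}$ & $\gamma\in\{-1,0\}$\\
$m$th derivative of one sign & $\eps^{m/(m+1)}$ & $\gamma\in\{-1,-1/2,\dots,-1/m\}$\\
completely monotone, $\gamma>0$ & $\eps\ln(1/\eps)$ & none\\
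normal scale mixture, $\gamma>0$ & $\eps\ln(1/\eps)$ & none\\
\bottomrule
\end{tabular}
\end{center}

Outside the exceptional indices we obtain the best constants, also for the Kullback--Leibler and higher order divergences. In the extremal examples, the variational, Hellinger and Kullback--Leibler lower bounds survive any recentring, rescaling or threshold-dependent choice of the shape parameter. Under the standard second-order condition the same rates hold with $\eps=|A|$ and $o$ in place of $O$, and cannot be improved. This determines how many excesses can be treated as a GP sample in each class. As a by-product, the Kullback--Leibler bound under the von Mises condition extends to all parameter values, including the case $\gamma=0$ left open by \citet{PR24}.

Several ideas come from elsewhere. Comparisons of weak and strong distances under shape constraints are known: \citet{MM}, for instance, bound the variational distance between isotropic log-concave laws by a multiple of the square root of their bounded Lipschitz distance. Logarithmic losses are familiar from Tauberian remainder theory for the Laplace transform \citep{Ko}. Our upper bounds reduce the problem to a Landau--Kolmogorov inequality on the line, of a type due to \citet{Ho}, \citet{Li} and \citet{BN}; see \citet{Kof} for asymmetric constraints. We prove the version we need but claim no novelty for it. To our knowledge, the reduction, the resulting rates and constants for excesses, and the extremal distributions are new.

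Section \ref{sec:back} recalls the setting, Section \ref{sec:res} states the results and Section \ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

Let $F$ be a distribution function with right end-point $x^*$, and let $\bar F=1-F$. We assume throughout that $\bar F(x)=\int_x^{x^*}f$ on some interval $(x_0,x^*)$, with $f>0$ there. For a threshold $t$ in this interval, put
$$
v=1/\bar F(t),\qquad F_t(x)=1-\bar F(t+x)/\bar F(t).
$$
Then $t=U(v)$, where $U(v)=F^{\leftarrow}(1-1/v)$. The standard GP distribution function and density are
$$
H_\gamma(x)=1-(1+\gamma x)^{-1/\gamma},\qquad h_\gamma(x)=(1+\gamma x)^{-1/\gamma-1},
$$
for $x\geq0$ with $1+\gamma x>0$, with the usual reading at $\gamma=0$. We write $\mathcal G$ for the family of GP densities with arbitrary location, scale and shape. All auxiliary functions are taken to be measurable.

The \emph{standard second-order condition} asks for a function $a>0$ and a function $A\to0$ of constant sign such that
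\begin{equation}\label{eq:so}
\lim_{v\to\infty}\frac1{A(v)}\left\{\frac{U(vx)-U(v)}{a(v)}-\frac{x^\gamma-1}{\gamma}\right\}=D(x),\qquad x>0,
\end{equation}
where $D$ is not a multiple of $(x^\gamma-1)/\gamma$. The convergence is then locally uniform, $D$ is continuous with $D(1)=0$, and $|A|$ is regularly varying with some index $\rho\leq0$ \citep[Section 2.3 and Appendix B.3]{dHF}. The \emph{second-order von Mises condition} asks that $F$ be twice differentiable and that
\begin{equation}\label{eq:vm}
A(v)=vU''(v)/U'(v)+1-\gamma
\end{equation}
tend to zero, be ultimately of one sign and have a regularly varying modulus. It implies \eqref{eq:so}; see \citet{dH}.

For probability densities $l$ and $h$ on $\Real$, and $p\geq1$, define
\begin{align*}
\tv(l;h)&=\tfrac12\int|l-h|, & \hell^2(l;h)&=\int(\sqrt l-\sqrt h)^2,\\
\kulb(l;h)&=\int l\ln(l/h), & \pdiv_p(l;h)&=\int l\,|\ln(l/h)|^p.
\end{align*}
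Recall that $\tv\leq\hell\leq\sqrt{\kulb}$. For a bounded function $G$, we write $\osc G=\sup G-\inf G$.

Given a scaling function $s(t)>0$, we set
\begin{equation}\label{eq:lt}
\ts(t)=\begin{cases}s(t),&\gamma\geq0,\\ -\gamma(x^*-t),&\gamma<0,\end{cases}
\qquad l_t(x)=\frac{\ts(t)f(t+\ts(t)x)}{\bar F(t)},\quad x\geq0.
\end{equation}
Thus $l_t$ is the density of the rescaled excess, and for $\gamma<0$ it has the same support as $h_\gamma$. Under \eqref{eq:so} we take $s(t)=a(v)$, and under \eqref{eq:vm} we take $s=\bar F/f$. For $\gamma<0$, \citet{PR24} match the upper end-points by a shift of order $|A|$. Such a shift separates the lower end-points, which by itself contributes a term of order $|A|$ to $\hell^2$ computed over the whole line. For this reason we rescale instead.

\section{Strong results under shape constraints}\label{sec:res}

Section \ref{sec:ass} introduces the assumptions and the constants. Section \ref{sec:rates} gives the upper and lower bounds and their consequences. Limits are taken as $t\to x^*$, or equivalently $v\to\infty$.

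\subsection{Assumptions}\label{sec:ass}

The first assumption only concerns distribution functions.

\begin{cond}\label{cond:U}
There are $\gamma\in\Real$, a scaling function $s$, and a positive function $\eps(v)\to0$, regularly varying with index $\rho\leq0$, such that
$$
\sup_{x\geq0}|F_t(s(t)x)-H_\gamma(x)|\leq(1+o(1))\,\eps(v).
$$
\end{cond}

The second assumption involves no rate. Put $\varphi_r(u)=(u^r-1)/r$ for $r\neq0$, and $\varphi_0=\ln$.

\begin{cond}\label{cond:S}
One of the following holds on $(x_0,x^*)$.
\begin{enumerate}
\item For some integer $m\geq1$ and some $r\in\Real$, the divided differences of order $m$ of $\varphi_r\circ f$ are all nonnegative or all nonpositive.
\item $x_0\geq0$, $x^*=\infty$ and $f(x)=\int_0^\infty\exp(-ux^b)\,\nu(\mathrm du)$ for some $b>0$ and some positive measure $\nu$.
\end{enumerate}
\end{cond}

For smooth $f$, part (a) says that $(\varphi_r\circ f)^{(m)}$ does not change sign. It covers monotone densities ($m=1$), convex and concave ones ($m=2$, $r=1$), and log-convex and log-concave ones ($m=2$, $r=0$). Part (b) covers completely monotone densities ($b=1$) and scale mixtures of centred normal densities ($b=2$). By induction,
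\begin{equation}\label{eq:c}
(\varphi_r\circ h_\gamma)^{(m)}(x)=\frac{c\,h_\gamma(x)^r}{(1+\gamma x)^{m}},\qquad
c:=(-1)^m(1+\gamma)\prod_{j=1}^{m-1}\{r(1+\gamma)+j\gamma\}.
\end{equation}
The constant $c$ vanishes for at most $m$ values of $\gamma$, which we call \emph{exceptional}. In each of the next two cases we define a rate $\eta$, regularly varying with index $\varrho$, and a periodic function $S$ with $\osc S=1$.

\medskip
\noindent\emph{Case I: Condition \ref{cond:S}(a) holds and $c\neq0$.} Let $B_n$ be the $n$th Bernoulli polynomial and $\langle\cdot\rangle$ the fractional part. Define $P>0$ by $P^{m+1}=(m+1)!/\osc_{[0,1]}B_{m+1}$, and set
$$
\eta=|c|^{1/(m+1)}\eps^{m/(m+1)},\qquad \varrho=\frac{m\rho}{m+1},\qquad S(w)=\frac{P^{m+1}}{(m+1)!}B_{m+1}(\langle w/P\rangle).
$$
\emph{Case II: Condition \ref{cond:S}(b) holds and $\gamma>0$.} Let $P=2\pi$, and set
$$
\eta=\frac{2b\gamma}{\pi}\,\eps\ln\frac1\eps,\qquad\varrho=\rho,\qquad S(w)=\tfrac12\sin w.
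$$
In both cases, put
$$
\mu_p=\frac1P\int_0^P|S'(w)|^p\diff w,\qquad E_p(v)=\frac{\mu_p\,\eta(v)^p}{1-p\varrho}.
$$

\subsection{Convergence rates}\label{sec:rates}

\begin{theo}\label{th:up}
Assume Condition \ref{cond:U} and Case I or II. Then, for every $p\geq1$, each of the ratios
\begin{equation}\label{eq:ratios}
\frac{2\tv(l_t;h_\gamma)}{E_1(v)},\qquad\frac{4\hell^2(l_t;h_\gamma)}{E_2(v)},\qquad
\frac{2\kulb(l_t;h_\gamma)}{E_2(v)},\qquad\frac{\pdiv_p(l_t;h_\gamma)}{E_p(v)}
\end{equation}
has upper limit at most $1$.
\end{theo}

For instance, a monotone density with $\gamma\neq-1$ has $\mu_2=2/3$, while $\mu_2=1/8$ in Case II. The respective bounds are
\begin{equation}\label{eq:explicit}
\limsup\frac{\hell^2(l_t;h_\gamma)}{\eps(v)}\leq\frac{|1+\gamma|}{6(1-\rho)},\qquad
\limsup\frac{\hell^2(l_t;h_\gamma)}{\eps(v)^2\ln^2\eps(v)}\leq\frac{b^2\gamma^2}{8\pi^2(1-2\rho)}.
\end{equation}
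Our main result is that neither the rates nor the constants can be improved.

\begin{theo}\label{th:low}
Fix $\gamma$ and $\eps$ as in Condition \ref{cond:U}. Fix also $(m,r)$ with $c\neq0$ or, if $\gamma>0$, alternatively $b>0$. For every $\theta<1$ and $p\geq1$ there is a distribution $F$, satisfying Conditions \ref{cond:U} and \ref{cond:S} with these data, for which each ratio in \eqref{eq:ratios} has lower limit at least $\theta$. For the first three ratios this remains true when $h_\gamma$ is replaced by arbitrary densities $q_t\in\mathcal G$. In Case II, $F$ can be taken to be a distribution on $(0,\infty)$ with $x_0=0$.
\end{theo}

The extremal tails oscillate around a GP tail as fast as the shape constraint allows. At an exceptional index the GP density satisfies the constraint with equality, which leaves no room for such oscillations. The von Mises condition excludes them as well.

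\begin{prop}\label{pr:exc}
Assume either Conditions \ref{cond:U} and \ref{cond:S}(a) with $c=0$, or the second-order von Mises condition with any $\gamma\in\Real$ and $\rho\leq0$, in which case put $\eps=|A|$. Then
$$
\hell(l_t;h_\gamma)=O(\eps(v)),\qquad\kulb(l_t;h_\gamma)=O(\eps(v)^2),\qquad\pdiv_p(l_t;h_\gamma)=O(\eps(v)^p),\quad p\geq1.
$$
In the first alternative, Condition \ref{cond:U} may be replaced by \eqref{eq:so}, with $\eps=|A|$.
\end{prop}

Thus the Hellinger bound of \citet{PR24} does extend to the standard second-order condition for log-concave and log-convex tails in the Gumbel domain. In Cases I and II it does not. Let $\eta_A$ denote the rate $\eta$ computed with $\eps=|A|$.

\begin{cor}\label{co:so}
Fix the parameters of Case I or II, and a function $A\to0$ of constant sign with regularly varying modulus. Let $\mathcal F$ be the class of distributions which satisfy \eqref{eq:so} and Condition \ref{cond:S} with these data.
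\begin{enumerate}
\item For every $F\in\mathcal F$, the quantities $\tv(l_t;h_\gamma)$, $\hell(l_t;h_\gamma)$ and $\kulb(l_t;h_\gamma)^{1/2}$ are $o(\eta_A(v))$.
\item For every positive function $\chi(v)\to0$ there is $F\in\mathcal F$ such that
$$
\frac{\inf_{q\in\mathcal G}\tv(l_t;q)}{\chi(v)\,\eta_A(v)}\to\infty .
$$
\end{enumerate}
\end{cor}

\begin{cor}\label{co:k}
Let $\mathcal F$ be as in Corollary \ref{co:so}, and let $k=k(v)$ be positive integers.
\begin{enumerate}
\item If $k\,\eta_A(v)^2=O(1)$, then $\tv(l_t^{\otimes k};h_\gamma^{\otimes k})\to0$ for every $F\in\mathcal F$.
\item If $k\,\eta_A(v)^2\to\infty$, then $\inf_{q\in\mathcal G}\tv(l_t^{\otimes k};q^{\otimes k})\to1$ for some $F\in\mathcal F$.
\end{enumerate}
\end{cor}

Tail estimators are usually studied with $k$ of order $A^{-2}$, which always falls under part (b). In that regime, even the excesses of a mixture of exponential distributions can be asymptotically singular with respect to every GP sample. For monotone densities with $\gamma\neq-1$, the critical sample size is only $1/|A|$.

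Finally, the worst case can arise from a familiar operation: rounding the data and then breaking ties with uniform noise.

\begin{ex}
Let $X=\lfloor Y\rfloor+V$, where $\mathbb P(Y>x)=x^{-\alpha}$ for $x\geq1$ and $V$ is an independent uniform variable on $(0,1)$. The density of $X$ is nonincreasing on $[1,\infty)$, and
\begin{align*}
\bar F(x)&=x^{-\alpha}\left\{1+\frac{\alpha(\alpha+1)\langle x\rangle(1-\langle x\rangle)}{2x^2}+O(x^{-3})\right\},\\
f(x)&=\alpha x^{-\alpha-1}\left\{1+\frac{(\alpha+1)(\langle x\rangle-1/2)}{x}+O(x^{-2})\right\}.
\end{align*}
By the first line, Condition \ref{cond:U} holds with $\gamma=1/\alpha$, $s(t)=\gamma t$ and $\eps(v)=\alpha(\alpha+1)v^{-2\gamma}/8$. So the uniform error is $O(t^{-2})$. The second line gives
$$
\hell^2(l_t;h_\gamma)\sim\frac{(\alpha+1)^2}{48}\,\mathbb E(Y^{-2}\mid Y>t)=\frac{\alpha(\alpha+1)^2}{48(\alpha+2)\,t^2},
$$
which is equality in the first bound of \eqref{eq:explicit}.
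\end{ex}

\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}

Put $\tau=\ln v$, $T(\tau)=U(e^\tau)=t$ and $Q(z)=(e^{\gamma z}-1)/\gamma$. In Cases I and II, put $\delta=\eps/\eta$, so that $\delta\to0$. When written without an argument, $\eps$, $\eta$ and $\delta$ are evaluated at $v$. The letter $C$ denotes constants independent of $t$. In local arguments we extend $F_t$, $l_t$, $H_\gamma$ and $h_\gamma$ to negative $x$ by their defining formulas. We set
$$
x_t(z)=\frac{T(\tau+z)-t}{\ts(t)},\qquad L_t(z)=\ln\frac{l_t(x_t(z))}{h_\gamma(x_t(z))},\qquad\Delta(\tau)=\ln l_t(0).
$$
The upper bounds use only the following two properties of the distribution function:
\begin{align}
\{T(\tau+z)-t\}/s(t)&=Q(z)+O(\eps)&&\text{locally uniformly in }z\geq0,\label{eq:Q}\\
\sup_{0\leq x\leq d(t)}|F_t(s(t)x)-H_\gamma(x)|&\leq(\omega+o(1))\eps&&\text{whenever }d(t)\to0.\label{eq:om}
\end{align}
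Since $F_t(T(\tau+z)-t)=1-e^{-z}=H_\gamma(Q(z))$, Condition \ref{cond:U} gives both with $\omega=1$. By the same identity, \eqref{eq:so} gives both with $\eps=|A|$ and $\omega=0$, because $D$ is continuous and $D(1)=0$.

\subsection{Auxiliary results}

Lemmas \ref{le:scale}--\ref{le:model} serve for the upper bounds, and Lemmas \ref{le:smooth}--\ref{le:hankel} for the constructions.

\begin{lem}\label{le:scale}
Assume \eqref{eq:Q}. Then $\ts(t)/s(t)=1+O(\eps)$ and, locally uniformly in $z\in\Real$,
\begin{equation}\label{eq:two}
x_t(z)=Q(z)+O(\eps),\qquad\ts(T(\tau+z))/\ts(t)=e^{\gamma z}+O(\eps).
\end{equation}
Hence $F_t(\ts(t)x)=H_\gamma(x)+O(\eps)$ locally uniformly on $\{x\in\Real:1+\gamma x>0\}$, and \eqref{eq:om} is unaffected by replacing $s$ with $\ts$.
\end{lem}

\begin{proof}
For bounded $z\geq0$, compute $T(\tau+z+1)-T(\tau+z)$ from \eqref{eq:Q}, once at $\tau$ and once at $\tau+z$. This gives
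$$
s(t)\{e^{\gamma z}Q(1)+O(\eps)\}=s(T(\tau+z))\{Q(1)+O(\eps)\}.
$$
So \eqref{eq:two} holds for $z\geq0$ with $s$ in place of $\ts$. Exchanging $\tau$ and $\tau+z$ extends it to $z<0$.

It remains to compare $s$ and $\ts$ when $\gamma<0$. Put $t_j=T(\tau+j)$ and $e_j=t_j-s(t_j)/\gamma$. By the above, $e_{j+1}-e_j=O(\eps(ve^j)s(t_j))$. For large $t$ and all $j\geq0$ we have $s(t_{j+1})\leq e^{\gamma/2}s(t_j)$ and $\eps(ve^{j+1})\leq e^{-\gamma/4}\eps(ve^j)$. Summing over $j$ shows that $x^*=\lim e_j$ is finite and that $x^*-e_0=O(\eps s(t))$, as required.
\end{proof}

\begin{lem}\label{le:transfer}
Assume \eqref{eq:Q}, and let $\eta\to0$ be any regularly varying function such that $\eps=O(\eta)$ and $\Delta(\tau)=O(\eta)$. Then:
\begin{enumerate}
\item $L_t(z)=\Delta(\tau+z)+O(\eps)$ locally uniformly in $z\in\Real$;
\item for each $\kappa>0$, $|L_t(z)|\leq C\eta e^{\kappa z}$ for all $z\geq0$ and all large $t$;
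\item the divergences between $l_t$ and $h_\gamma$ satisfy $\pdiv_p=\int_0^\infty e^{-z}|L_t(z)|^p\diff z=O(\eta^p)$ and
$$
2\tv=\pdiv_1+o(\eta),\qquad4\hell^2=\pdiv_2+o(\eta^2),\qquad2\kulb=\pdiv_2+o(\eta^2).
$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply \eqref{eq:two} to the identity $l_t(x_t(z))=e^{-z+\Delta(\tau+z)}\ts(t)/\ts(T(\tau+z))$, and use $h_\gamma(Q(z))=e^{-(1+\gamma)z}$.

(b) By assumption $f$ is locally bounded away from $0$ and $\infty$ near $x^*$, so $T$ is locally Lipschitz. The function $Y_t(z)=Q^{-1}(x_t(z))$ satisfies $Y_t(0)=0$ and is a primitive of
$$
Y_t'(z)=e^{-\Delta(\tau+z)}\,\Pi(t,T(\tau+z)),\qquad\Pi(t,x):=\frac{\ts(x)}{\ts(t)+\gamma(x-t)}.
$$
Moreover $L_t(z)=Y_t(z)-z-\ln Y_t'(z)$. If $\gamma<0$, then $\Pi\equiv1$. If $\gamma\geq0$ and $t\leq t'\leq x$, then $\Pi(t,x)/\Pi(t',x)$ lies between $1$ and $\Pi(t,t')$. By \eqref{eq:two}, $\Pi(t,T(\tau+z))=1+O(\eps)$ for $0\leq z\leq1$. Passing through the thresholds $T(\tau+j)$, we obtain for every $\gamma$
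$$
|\ln Y_t'(z)|\leq C\sum_{0\leq j\leq z}\eta(ve^j).
$$
For large $t$ the right-hand side is at most $\kappa(1+z)/2$, since $\eta\to0$. It is also at most $C\eta e^{\kappa z/2}$, by regular variation. As $|e^y-1|\leq|y|e^{|y|}$, it follows that $|Y_t'(z)-1|\leq C\eta e^{\kappa z}$. Hence $|Y_t(z)-z|\leq C\eta e^{\kappa z}$, and (b) follows.

(c) Under $l_t$, the variable $z$ defined by $x=x_t(z)$ is standard exponential. This and (b) give the statement on $\pdiv_p$. Now take $\kappa=1/4$ and $Z=3\ln(1/\eta)$. On $[0,Z]$, both $L_t(z)$ and $Y_t(z)-z$ tend to zero uniformly. The masses of $l_t$ and $h_\gamma$ beyond $x_t(Z)$ are $e^{-Z}$ and $e^{-Y_t(Z)}$, and both are $O(\eta^3)$. By (b), $\int_Z^\infty e^{-z}(|L_t|+L_t^2)\diff z=o(\eta^2)$. Thus, up to $o(\eta^2)$, the quantities $2\tv$, $\hell^2$ and $\kulb$ are the integrals against $e^{-z}\diff z$ on $[0,Z]$ of
$$
|1-e^{-L_t}|,\qquad(1-e^{-L_t/2})^2,\qquad L_t-1+e^{-L_t},
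$$
respectively. A Taylor expansion completes the proof.
\end{proof}

We next magnify the error near the threshold. In Cases I and II, define
$$
G_t(w)=\frac{F_t(\ts(t)\delta w)-H_\gamma(\delta w)}{\eps},\qquad G_t'(w)=\frac{l_t(\delta w)-h_\gamma(\delta w)}{\eta}.
$$

\begin{lem}\label{le:zoom}
Assume \eqref{eq:Q} and \eqref{eq:om}.
\begin{enumerate}
\item In Cases I and II, $\Delta(\tau)=O(\eta)$. Under Condition \ref{cond:S}(a) with $c=0$, $\Delta(\tau)=O(\eps)$.
\item In Cases I and II, every sequence $t_n\to x^*$ has a subsequence along which $G_t'$ converges, pointwise and boundedly on compact subsets of $\Real$. The limit has a primitive $G$ with $\osc G\leq\omega$. In Case I, $G^{(m+1)}\leq1$ or $-G^{(m+1)}\leq1$ in the sense of distributions. In Case II, $G$ is entire of exponential type at most $1$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: part (a) under Condition \ref{cond:S}(a).} If $c=0$, let $\delta$ be a small positive constant in this step. In either case $\eps/\delta\to0$. Let $\iota\in\{-1,1\}$ be the sign of the divided differences of $\varphi_r\circ f$, which is inherited by $\varphi_r\circ l_t$. Put $\Psi=\varphi_r\circ l_t-\varphi_r\circ h_\gamma$. Consider the intervals $I_0=[-2\delta,-\delta]$ and $I_j=[(2j-1)\delta,2j\delta]$, $1\leq j\leq m$. By Lemma \ref{le:scale}, the mean of $l_t-h_\gamma$ on each of them is $O(\eps/\delta)$. As $\varphi_r$ is smooth and increasing, each contains a point where $\Psi\leq C\eps/\delta$ and a point where $\Psi\geq-C\eps/\delta$.

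Take $y_0=0$ and nodes $y_1,\dots,y_m$, one in each of $m$ of these intervals. The divided difference at these nodes has weights $\pi_i=\prod_{j\neq i}(y_i-y_j)^{-1}$. They have exact order $\delta^{-m}$, and their signs depend only on the intervals used. By \eqref{eq:c},
$$
\iota\sum_{i=0}^m\pi_i\Psi(y_i)\geq-C|c|.
$$
Choose each $y_i$, $i\geq1$, so that $\iota\pi_i\Psi(y_i)\leq C|\pi_i|\eps/\delta$. Then
$$
\iota\sgn(\pi_0)\Psi(0)\geq-C(|c|\delta^m+\eps/\delta).
$$
The choices $I_1,\dots,I_m$ and $I_0,\dots,I_{m-1}$ give opposite signs to $\pi_0$. Hence $\varphi_r(l_t(0))=\Psi(0)=O(|c|\delta^m+\eps/\delta)$. This is $O(\eps)$ if $c=0$. Otherwise $|c|\delta^m=\eps/\delta=\eta$.

\emph{Step 2: compactness in Case I.} By Step 1 and Lemma \ref{le:transfer}(a), $G_t'$ is bounded on compact sets, uniformly for large $t$. Let $\mathcal T$ be the Taylor polynomial of degree $m-1$ of $\varphi_r\circ h_\gamma$ at $0$. Since $\varphi_r'(1)=1$ and $|c|\delta^m=\eta$,
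$$
\frac{\varphi_r(l_t(\delta w))-\mathcal T(\delta w)}{\eta}=G_t'(w)+\sgn(c)\frac{w^m}{m!}+o(1)
$$
locally uniformly. The left-hand side has $m$th divided differences of sign $\iota$, so it consists of at most $m$ monotone pieces. Helly's theorem gives a pointwise convergent subsequence, and the limit again has divided differences of sign $\iota$. Therefore $\iota(G^{(m+1)}+\sgn c)\geq0$, and so $-\iota G^{(m+1)}\leq1$.

\emph{Step 3: Case II.} As $\gamma>0$, $\bar F$ is regularly varying and $\ts(t)/t\to\gamma$. Fix $M>0$ and $0<\beta<\pi/(2b)$, and consider the rectangle $|\re\zeta|\leq M$, $|\im\zeta|\leq\beta$. For large $t$, the mixture formula continues $f(te^\zeta)$ analytically to it. With $\kappa=e^{-M}(\cos b\beta)^{1/b}$, we have there
$$
t|f(te^\zeta)|\leq tf(\kappa t)\leq(2/\kappa)\bar F(\kappa t/2)\leq C\bar F(t).
$$
It follows that
$$
\Phi_t(\zeta)=F_t(t(e^\zeta-1))-H_\gamma(t(e^\zeta-1)/\ts(t))
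$$
continues analytically to the rectangle and is bounded there uniformly in $t$. (For the second term, write $1+\gamma t(e^\zeta-1)/\ts(t)=e^\zeta(1+o(1))$.) On the real segment $\Phi_t=O(\eps)$, by Lemma \ref{le:scale}.

Put $\beta'=1/\beta+\beta/M^2$ and consider the upper half of the rectangle. The function $\exp\{(i\beta'\zeta-\zeta^2/M^2)\ln(1/\eps)\}$ has modulus at most $1$ on its real side and at most $\eps$ on the other three sides. Apply the maximum principle to its product with $\Phi_t$, and reflect. This gives
$$
|\Phi_t(\zeta)|\leq C\eps\exp\left\{\left(\beta'|\im\zeta|+(\re\zeta)^2/M^2\right)\ln(1/\eps)\right\}.
$$
Now $G_t(w)=\Phi_t(\zeta)/\eps$ with $\zeta=\ln(1+\ts(t)\delta w/t)$, and $\zeta\ln(1/\eps)\to\pi w/(2b)$ locally uniformly in $w\in\mathbb C$. Thus, locally uniformly,
$$
|G_t(w)|\leq(C+o(1))\exp\{\pi\beta'|\im w|/(2b)\}.
$$
Cauchy's estimate gives $G_t'(0)=O(1)$, which is (a). Montel's theorem gives a subsequence converging to an entire function $G$. This function satisfies the last bound for every $\beta$ and $M$. Letting $\beta\uparrow\pi/(2b)$ and $M\to\infty$ shows that its type is at most $1$.

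\emph{Step 4: the oscillation.} Fix $w<w'$. Put $x=\delta w$, $x'=\delta w'$, $t'=t+\ts(t)x$ and $d=(x'-x)/(1+\gamma x)=O(\delta)$. By Lemma \ref{le:scale}, $\ts(t')=\ts(t)(1+\gamma x)(1+O(\eps))$, and so
\begin{align*}
F_t(\ts(t)x')-F_t(\ts(t)x)&=\{1-H_\gamma(x)+O(\eps)\}\,F_{t'}\big(\ts(t')\,d\,(1+O(\eps))\big),\\
H_\gamma(x')-H_\gamma(x)&=\{1-H_\gamma(x)\}\,H_\gamma(d).
\end{align*}
Since $\bar F(t')\sim\bar F(t)$, \eqref{eq:om} at $t'$ shows that the last factors on the two lines differ by at most $(\omega+o(1))\eps$. Both factors tend to zero. Hence $|G_t(w')-G_t(w)|\leq\omega+o(1)$, and $\osc G\leq\omega$.
\end{proof}

The next lemma is the Landau--Kolmogorov inequality mentioned in the introduction. Its first step is Kolmogorov's comparison argument, with the periodisation device of \citet{Ca}.

\begin{lem}\label{le:model}
Let $G$ be as in Lemma \ref{le:zoom}(b), with $\omega=1$, and let $p\geq1$. Then
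$$
\int_0^N|G'(w)|^p\diff w\leq\mu_pN+C_p,\qquad N>0,
$$
where $C_p$ depends on neither $G$ nor $N$.
\end{lem}

\begin{proof}
Write $g=G'$ and $\sigma=S'$. Viewed on the circle of length $P$, each of $S$ and $\sigma$ rises once and falls once. For $m=1$, the fall of $\sigma$ is a jump.

\emph{Step 1.} We show that $g$ may be assumed continuously differentiable, with these two properties:
\begin{itemize}
\item[(i)] $\inf\sigma\leq g\leq\sup\sigma$;
\item[(ii)] $g$ takes at least as long as $\sigma$ to rise from one level to another, and likewise to fall.
\end{itemize}
In Case II we use the following form of Bernstein's inequality \citep[Section 11.4]{Bo}: a real entire function $\phi$ of exponential type at most $1$ with $|\phi|\leq1/2$ on $\Real$ satisfies $\phi'^2+\phi^2\leq1/4$ on $\Real$. Applied to $G$ minus a constant, it gives (i). Applied to $g$, it gives (ii).

In Case I, change the sign of $G$ if necessary and add a constant, so that $G^{(m+1)}\leq1$ and $\min S\leq G\leq\max S$. Note that $\min S<0<\max S$. By Fatou's lemma we may mollify $G$ and multiply it by a constant slightly below $1$. All its derivatives are then bounded. We may therefore also multiply it by a sufficiently slowly decaying cut-off equal to $1$ on $[0,N]$. So assume that $G$ is smooth with compact support, $G^{(m+1)}<1$ and $\min S<G<\max S$.

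Put $S_n(w)=P^nB_n(\langle w/P\rangle)/n!$, so that $S=S_{m+1}$ and $\sigma=S_m$. Let $n\geq2$, and let $\phi$ be smooth with compact support, $\phi^{(n)}<1$ and $\min S_n<\phi<\max S_n$. We claim that
\begin{equation}\label{eq:comp}
\phi(w)=S_n(u)\quad\Longrightarrow\quad\phi'(w)/S_n'(u)\leq1.
\end{equation}
Shift $\phi$ so that $w=u$, and regard it as a function on a circle of length $jP$, with $j$ a large integer. Then $S_n-\phi$ changes sign in each of the $2j$ intervals on which $S_n$ is monotone. If \eqref{eq:comp} fails, it changes sign at least three times in one of them. By Rolle's theorem, $S_1-\phi^{(n-1)}$ then has at least $2j+2$ sign changes on the circle. But this function increases between consecutive multiples of $P$, so it has at most $2j$. This proves \eqref{eq:comp}.

Apply \eqref{eq:comp} to $\phi=G$, with $u$ on the rising and then on the falling branch of $S$. This gives (i), which becomes strict after a further multiplication by a constant below $1$. For $m\geq2$, \eqref{eq:comp} with $\phi=g$ and $n=m$ gives (ii). For $m=1$, (ii) follows from $g'<1$.

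\emph{Step 2.} Let $I$ be a bounded component of $\{g>0\}$, and let $\alpha=\int_Ig\leq1$. For $y\geq0$, let $\Lambda_g(y)$ be the measure of $\{g>y\}\cap I$, and $\Lambda_\sigma(y)$ that of $\{\sigma>y\}\cap[0,P]$. By (i), (ii) and $\alpha\leq1$, the function $\Lambda_g-\alpha\Lambda_\sigma$ is nonincreasing on $[0,\max_Ig)$. It is nonpositive afterwards. Its integral vanishes, because $\int_0^P\sigma_+=\osc S=1$. So it is nonnegative at $0$ and changes sign at most once. Evaluating it at $0$, and integrating it against $py^{p-1}$, we get
$$
|I|\geq\alpha\Lambda_\sigma(0),\qquad\int_Ig^p\leq\alpha\int_0^P\sigma_+^p.
$$
The analogous inequalities hold for the components of $\{g<0\}$.

Let $\alpha_\pm$ be the integrals of $g_\pm$ between the first and last zeros of $g$ in $[0,N]$, with $\alpha_\pm=0$ if there is no zero. Then $|\alpha_+-\alpha_-|\leq1$ and $\alpha_+\Lambda_\sigma(0)+\alpha_-(P-\Lambda_\sigma(0))\leq N$. Hence $\alpha_\pm\leq N/P+1$, and this part of $[0,N]$ contributes at most $\mu_p(N+P)$. The rest consists of at most two intervals on which $g$ has constant sign. They contribute at most $2\sup|\sigma|^{p-1}$.
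\end{proof}

The following is an analytic variant of the smooth variation theorem \citep[Section 1.8]{BGT}.

\begin{lem}\label{le:smooth}
Let $\eps\to0$ be regularly varying. For each $M>0$ there is an entire function $\lambda$ such that $\lambda\geq M$ and $\lambda'\geq-1$ on $\Real$, and $e^{-\lambda(y)}\sim\eps(e^y)$ as $y\to\infty$. On each horizontal strip, each derivative $\lambda^{(j)}$, $j\geq1$, is bounded by a constant independent of $M$.
\end{lem}

\begin{proof}
Let $\lambda_0$ interpolate $-\ln\eps(e^j)$ linearly between the integers $j\geq j_0$, and be constant to the left of $j_0$. Its slopes tend to $-\rho\geq0$, and $\lambda_0(y)+\ln\eps(e^y)\to0$ by the uniform convergence theorem. For large $j_0$ we have $\lambda_0\geq M$ and $-1\leq\lambda_0'\leq1-\rho$. Let $\lambda$ be the convolution of $\lambda_0$ with the standard normal density. By dominated convergence and the symmetry of that density, $\lambda(y)-\lambda_0(y)\to0$. Finally $|\lambda'(y+iu)|\leq(1-\rho)e^{u^2/2}$, and Cauchy's estimates bound the higher derivatives.
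\end{proof}

\begin{lem}\label{le:hankel}
Given $\alpha>0$ and $\beta\in(\pi/2,\pi)$, there is $\kappa>0$ with the following property. Let $g$ be analytic and without zeros on the sector $\{z\neq0:|\arg z|\leq\beta\}$, and positive on $(0,\infty)$. If $|zg'(z)/g(z)+\alpha|\leq\kappa$ on the sector, then $g$ is on $(0,\infty)$ the Laplace transform of a positive function.
\end{lem}

\begin{proof}
Let $\mathcal C_d$ be the upward contour formed by the rays $\arg z=\pm\beta$, $|z|\geq d$, and the circular arc joining them through $d$. For $u>0$, the number
$$
n(u)=\frac1{2\pi i}\int_{\mathcal C_d}e^{uz}g(z)\diff z
$$
is real and independent of $d$. The hypothesis gives $g(z/u)=g(1/u)z^{-\alpha}e^{\Theta}$, with $|\Theta|\leq\kappa|\ln z|$. Taking $d=1/u$, we find
$$
\frac{u\,n(u)}{g(1/u)}=\frac1{2\pi i}\int_{\mathcal C_1}e^zz^{-\alpha}e^{\Theta}\diff z.
$$
By Hankel's formula, this tends to $1/\Gamma(\alpha)$ as $\kappa\to0$, uniformly in $u$ and $g$. So $n>0$ for small $\kappa$. If also $\kappa<\alpha$, then $g$ decays like a power at infinity. For $x>d$, the theorems of Fubini and Cauchy then give
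$$
\int_0^\infty e^{-ux}n(u)\diff u=\frac1{2\pi i}\int_{\mathcal C_d}\frac{g(z)}{x-z}\diff z=g(x).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}\label{sec:pup}

We assume only \eqref{eq:Q} and \eqref{eq:om} with $\omega\in\{0,1\}$, and show that the upper limits are at most $\omega$. By Lemma \ref{le:zoom}(a), Lemma \ref{le:transfer} applies. Fix $N>0$. Uniformly for $0\leq z\leq N\delta$,
$$
x_t'(z)\to1,\qquad\Delta(\tau+z)/\eta=G_t'(x_t(z)/\delta)+o(1),
$$
by Lemma \ref{le:transfer}(a) and $\eps=o(\eta)$. Changing variables, we obtain
\begin{equation}\label{eq:window}
\frac1{N\delta}\int_0^{N\delta}\left|\frac{\Delta(\tau+z)}{\eta}\right|^p\diff z=\frac1N\int_0^N|G_t'(w)|^p\diff w+o(1)\leq\omega\left(\mu_p+\frac{C_p}N\right)+o(1).
\end{equation}
The inequality follows by passing to subsequences as in Lemma \ref{le:zoom}(b). If $\omega=1$ we use Lemma \ref{le:model}, and if $\omega=0$ every limit $G$ is constant.

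Fix $z_0>0$ and cover $[\tau,\tau+z_0]$ by the intervals $[\tau_j,\tau_{j+1}]$, where $\tau_0=\tau$ and $\tau_{j+1}=\tau_j+N\delta(e^{\tau_j})$. Their lengths tend to zero uniformly, and $\eta(ve^z)/\eta(v)\to e^{\varrho z}$ locally uniformly. Applying \eqref{eq:window} on each interval, and using Lemma \ref{le:transfer}(a), gives
$$
\limsup\,\eta^{-p}\int_0^{z_0}e^{-z}|L_t(z)|^p\diff z\leq\omega\left(\mu_p+\frac{C_p}N\right)\int_0^{z_0}e^{(p\varrho-1)z}\diff z.
$$
By Lemma \ref{le:transfer}(b), the integral over $(z_0,\infty)$ is at most $C\eta^pe^{-z_0/2}$. Letting $N$ and $z_0$ tend to infinity, we get $\limsup\pdiv_p/E_p(v)\leq\omega$. Lemma \ref{le:transfer}(c) gives the other three bounds. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{sec:plow}

The construction contains a function $\xi$, so that it also serves for Corollary \ref{co:so}. For Theorem \ref{th:low} we take $\xi\equiv0$. For the corollary we take $\xi=\sgn(A)e^{-\lambda_A}$, where $\lambda_A$ is given by Lemma \ref{le:smooth} applied to $|A|$, and $\eps$ will be chosen so that $|A|=o(\eta)$. Steps 1--3 and 5 cover both choices.

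\medskip
\emph{Step 1: construction.} Fix $\vartheta\in(0,1)$. In Case I, let $W$ be a mollification of $-\vartheta\sgn(c)S$. Since $S^{(m+1)}\leq1$ in the sense of distributions, $\sgn(c)W^{(m+1)}\geq-\vartheta$. In Case II, let $W(w)=\frac12\sin(\vartheta w)$. In both cases $W$ is smooth and periodic, with mean zero and $\osc W\leq1$. Let $\mu_j(W)$ be the mean of $|W'|^j$. Taking $\vartheta$ close to $1$ and the mollifier narrow, we ensure that $\mu_j(W)\geq\theta\mu_j$ for $j\in\{1,2,p\}$.

Let $\lambda$ be given by Lemma \ref{le:smooth} applied to $\eps$. The same large $M$ is used for $\lambda$ and $\lambda_A$. Define $\psi$ by $\psi(0)=0$ and
$$
\psi'=(|c|e^{\lambda})^{1/(m+1)}\ \text{ in Case I},\qquad\psi'=2b\gamma\lambda/\pi\ \text{ in Case II},
$$
and put $R=e^{-\lambda}\,W\circ\psi$. As $y\to\infty$, we have $\psi'(y)\sim1/\delta(e^y)\to\infty$, and every derivative of $\psi'$ is $O(\psi')$. Therefore
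\begin{equation}\label{eq:R}
R^{(j)}(y)=\eps(e^y)\,\delta(e^y)^{-j}\{W^{(j)}(\psi(y))+o(1)\},\qquad j\geq0.
\end{equation}
In particular $R$ and $R'$ tend to zero. Let $T_0$ be a primitive of $\exp(\gamma y+\int_0^y\xi)$, chosen to vanish at $-\infty$ if $\gamma>0$. We define the tail of $F$ by
\begin{equation}\label{eq:F}
\bar F(T_0(y))=e^{-y-R(y)},\qquad\text{so that}\qquad f(T_0(y))=\frac{(1+R'(y))e^{-y-R(y)}}{T_0'(y)},
\end{equation}
for large $y$. Below, $t=T_0(y)$, so that $v\sim e^y$. The functions
\begin{equation}\label{eq:X}
X_y(z):=\frac{T_0(y+z)-T_0(y)}{T_0'(y)}=\int_0^z\exp\left(\gamma u+\int_0^u\xi(y+w)\diff w\right)\diff u
\end{equation}
converge to $Q$ locally uniformly, together with all derivatives, with error $O(|\xi(y)|)$.

\medskip
\emph{Step 2: the shape constraint in Case I.} With $z(x)=X_y^{-1}(x)$, the function $f(t+T_0'(y)x)$ is a positive multiple of
$$
\phi(x)=\{1+R'(y+z(x))\}\,z'(x)\exp\{-z(x)-R(y+z(x))\}.
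$$
By \eqref{eq:R}, $R^{(j)}\to0$ for $j\leq m$, while $R^{(m+1)}=|c|\,W^{(m+1)}\circ\psi+o(1)$. Hence $\phi^{(j)}(0)\to h_\gamma^{(j)}(0)$ for $j<m$, and $\phi^{(m)}(0)=h_\gamma^{(m)}(0)+R^{(m+1)}(y)+o(1)$. By \eqref{eq:c},
$$
(\varphi_r\circ\phi)^{(m)}(0)=c\,\{1+\sgn(c)W^{(m+1)}(\psi(y))\}+o(1).
$$
The term in braces is at least $1-\vartheta$. So $(\varphi_r\circ f)^{(m)}(t)$ has the sign of $c$ for all large $t$.

\medskip
\emph{Step 3: the mixture representation in Case II.} Here $R$, $\xi$ and $T_0$ are entire. Fix $u_0,u_1$ with
$$
\frac{\pi}{2b\gamma}<u_1<u_0<\frac{\pi}{2b\gamma\vartheta}.
$$
For real $y$ and $|u|\leq u_0$, Lemma \ref{le:smooth} gives $\re\lambda(y+iu)\geq\lambda(y)-C$ and $|\im\psi(y+iu)|\leq2b\gamma u_0\lambda(y)/\pi+C$, with $C$ independent of $M$. Hence
$$
|R(y+iu)|\leq C\exp\{-(1-2b\gamma\vartheta u_0/\pi)M\},\qquad|\xi(y+iu)|\leq Ce^{-M}.
$$
By Cauchy's estimates, $R'$, $R''$ and $\xi$ tend to zero uniformly on the strip $|\im\zeta|\leq u_1$ as $M\to\infty$. Uniformly on the same strip,
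$$
\frac{T_0(\zeta)}{T_0'(\zeta)}=\int_0^\infty\exp\left(-\gamma u-\int_0^u\xi(\zeta-w)\diff w\right)\diff u\to\frac1\gamma.
$$
Thus, for any small $\kappa>0$ and large $M$, the function $K=\ln T_0$ satisfies $|K'-\gamma|\leq\kappa$ on the strip. It is then bi-Lipschitz and real on $\Real$, and $|\im K|\geq(\gamma-\kappa)u_1$ on the boundary lines. So its image contains the strip $|\im\zeta|<(\gamma-\kappa)u_1$.

Fix $\beta$ with $\pi/2<\beta<\min(\pi,b\gamma u_1)$. For large $M$, substituting $y=K^{-1}(b^{-1}\ln z)$ in \eqref{eq:F} continues $g(z)=f(z^{1/b})$ to the sector $|\arg z|\leq\beta$. The continuation is analytic, has no zeros and is positive on $(0,\infty)$. As $M\to\infty$,
$$
\frac{zg'(z)}{g(z)}=\frac{R''/(1+R')-1-R'-\gamma-\xi}{bK'}\to-\frac{1+\gamma}{b\gamma}
$$
uniformly on the sector. By Lemma \ref{le:hankel}, Condition \ref{cond:S}(b) holds for large $M$, with an absolutely continuous $\nu$.

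The resulting mixture is defined for all $x>0$. By \eqref{eq:F}, it is integrable at infinity but not at zero. Restricting $\nu$ to a suitable interval $(0,u_*)$ therefore turns it into a probability density on $(0,\infty)$. The relative changes in $f(x)$ and $\bar F(x)$ are $O(\exp(-u_*x^b/2))$ as $x\to\infty$, which affects none of our estimates. So we may take $x_0=0$.

\medskip
\emph{Step 4: the uniform rate when $\xi\equiv0$.} Take $s(t)=T_0'(y)$, which equals $\ts(t)$. For $z\geq0$,
$$
F_t(s(t)Q(z))-H_\gamma(Q(z))=e^{-z}\{1-e^{R(y)-R(y+z)}\}=(1+o(1))\,e^{-z}\{R(y+z)-R(y)\},
$$
uniformly in $z$. Since $\lambda'\geq-1$,
$$
e^{-z}\{R(y+z)-R(y)\}=e^{-\lambda(y)}\{\kappa_1W(\psi(y+z))-\kappa_2W(\psi(y))\}
$$
with $\kappa_1,\kappa_2\in[0,1]$. The range of $W$ is an interval of length at most $1$ containing $0$. So the last expression has modulus at most $e^{-\lambda(y)}\sim\eps(v)$, and Condition \ref{cond:U} holds.

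\medskip
\emph{Step 5: the lower bounds.} The divergences are invariant under a monotone change of variable, and $\mathcal G$ is invariant under rescaling. We may thus rescale the excess by $T_0'(y)$ and use the variable $z$ given by $x=X_y(z)$. By \eqref{eq:R} and \eqref{eq:F}, the density of the excess in this variable is
\begin{equation}\label{eq:dens}
e^{-z}\{1+R'(y+z)\}e^{R(y)-R(y+z)}=e^{-z}\left[1+\eta\{e^{\varrho z}W'(\psi(y+z))+o(1)\}\right],
\end{equation}
locally uniformly in $z\geq0$. If $V$ is bounded, measurable and periodic, with mean $\bar V$, then
\begin{equation}\label{eq:weak}
V(\psi(y+\cdot))\to\bar V\quad\text{weakly in $L^2$ of every compact interval.}
\end{equation}
To see this, integrate by parts over an interval, using $\psi'\to\infty$ and $\psi''=O(\psi')$. When $\xi\equiv0$, the density $h_\gamma$ becomes $e^{-z}$. Then \eqref{eq:dens} and \eqref{eq:weak} give $\liminf\eta^{-p}\pdiv_p\geq\mu_p(W)/(1-p\varrho)$, which settles the fourth ratio.

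Now consider one of the first three ratios, with $q_t\in\mathcal G$ in place of $h_\gamma$. Work along a sequence on which it tends to its lower limit, which we may assume finite. The variational distance is then $O(\eta)$, so the distribution with density $q_t$ converges weakly to $H_\gamma$. The three parameters of a GP distribution are continuous functions of its quantiles of orders $1/2$, $3/4$ and $7/8$. Hence they converge, and $q_t/h_\gamma\to1$ locally uniformly in the interior of the support of $h_\gamma$. Since $\xi(y)=o(\eta)$, in the variable $z$ the density $q_t$ becomes
$$
e^{-z}[1+\eta\{u_t(z)+o(1)\}],\qquad u_t(z):=\{(q_t/h_\gamma)(X_y(z))-1\}/\eta,
$$
locally uniformly on $(0,\infty)$. By \eqref{eq:dens} and the variational bound, $u_t$ is bounded in $L^1$ of each compact subset of $(0,\infty)$.

The logarithmic derivative of a GP density is a constant divided by a positive affine function. So $(\ln(q_t/h_\gamma))'$ changes sign at most once on the common support, and $u_t$ is monotone on each side of some point $z_t$. Pass to a subsequence with $z_t\to z_*\in[0,\infty]$. Let $J$ be a finite union of compact intervals in $(0,\infty)\setminus\{z_*\}$. On slightly larger intervals $u_t$ is eventually monotone and bounded in $L^1$, so it is uniformly bounded on $J$. By Helly's theorem it is relatively compact in $L^2(J)$. Hence, by \eqref{eq:weak}, it is asymptotically orthogonal to $V(\psi(y+\cdot))-\bar V$ times any fixed bounded function.

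The integrands $(\sqrt l-\sqrt q)^2$ and $l\ln(l/q)-l+q$ are nonnegative. Restricting them to $J$ and expanding, we see that $4\hell^2/\eta^2$ and $2\kulb/\eta^2$ are at least
$$
\int_Je^{-z}\{e^{\varrho z}W'(\psi(y+z))-u_t(z)\}^2\diff z+o(1)\geq\mu_2(W)\int_Je^{(2\varrho-1)z}\diff z+o(1).
$$
For the variational distance, take $V=\sgn W'$. Integrate the difference of the two distributions against the function which equals $V(\psi(y+z))$ on $J$ and $\bar V$ elsewhere. This function is bounded by $1$, and both distributions have mass one. As $W'$ has mean zero, we obtain
\begin{align*}
\frac{2\tv}{\eta}&\geq\int_Je^{-z}\{V(\psi(y+z))-\bar V\}\{e^{\varrho z}W'(\psi(y+z))-u_t(z)\}\diff z+o(1)\\
&=\mu_1(W)\int_Je^{(\varrho-1)z}\diff z+o(1).
\end{align*}
Letting $J$ increase to $(0,\infty)\setminus\{z_*\}$ completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:exc}}

In the first alternative, Lemma \ref{le:zoom}(a) gives $\Delta(\tau)=O(\eps)$, under either Condition \ref{cond:U} or \eqref{eq:so}. Under the von Mises condition, $s(t)=T'(\tau)$ and $(\ln T')'(\tau)=\gamma+A(e^\tau)$. Integrating twice gives \eqref{eq:Q}, and Lemma \ref{le:scale} gives $\Delta(\tau)=\ln\{\ts(t)/s(t)\}=O(\eps)$. In each case the result follows from Lemma \ref{le:transfer}(c) with $\eta=\eps$. \qed

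\subsection{Proof of Corollary \ref{co:so}}

Part (a) is the case $\omega=0$ of Section \ref{sec:pup}.

For (b), choose a slowly varying function $\ell(v)\to0$ such that eventually
$$
\ell(v)\geq\max\left\{\chi(v)^{1/2},\,|\ln|A(v)||^{-1/2}\right\}.
$$
For example, take $y_j$ with $y_{j+1}-y_j\to\infty$ such that the right-hand side is at most $e^{-j-1}$ for $\ln v\geq y_j$. Then let $\ln\ell(e^y)$ be piecewise linear with value $-j$ at $y_j$. Put $\eps=\ell|A|$. The corresponding rate satisfies $\eta\geq\ell\eta_A$ eventually. Hence
$$
\eps=o(|A|),\qquad|A|=o(\eta),\qquad\chi\eta_A=o(\eta).
$$
Construct $F$ as in Section \ref{sec:plow}, with this $\eps$ and with $\xi(y)\sim A(e^y)$. Steps 2 and 3 give Condition \ref{cond:S}. Step 5 gives $\liminf\eta^{-1}\inf_{q\in\mathcal G}\tv(l_t;q)>0$, which implies the stated limit.

It remains to check \eqref{eq:so}. By \eqref{eq:F}, $T(\tau)=T_0(\tau+O(\eps))$. Hence, by \eqref{eq:X},
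$$
\frac{T(\tau+z)-T(\tau)}{T_0'(\tau)}=X_\tau(z)+O(\eps)=Q(z)+A(v)\left\{\int_0^ze^{\gamma u}\int_0^ue^{\rho w}\diff w\diff u+o(1)\right\}.
$$
This is \eqref{eq:so} with $a(v)=T_0'(\ln v)$. \qed

\subsection{Proof of Corollary \ref{co:k}}

For any two densities $l$ and $q$,
$$
1-\{1-\hell^2(l;q)/2\}^k\leq\tv(l^{\otimes k};q^{\otimes k})\leq\sqrt k\,\hell(l;q).
$$
Part (a) follows from the upper bound and Corollary \ref{co:so}(a). For (b), apply Corollary \ref{co:so}(b) with $\chi=(k\eta_A^2)^{-1/2}$. Then $k\inf_{q\in\mathcal G}\hell^2(l_t;q)\to\infty$, and the lower bound tends to one. \qed

\end{document}
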